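# Valid empirical Bayes intervals that are always shorter than the direct interval: a rank criterion for normal mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider interval estimation of a mixed effect in a normal variance components model with an arbitrary design and a known or estimated error variance. We ask for an interval that has at least the nominal coverage at every parameter value, in finite samples, and is shorter than the direct interval with probability one. Among intervals that are equivariant under shifts of the fixed effects, one exists if and only if an integer $\kappa$, computed from ranks of the design matrices, is at least three. Suppose in addition that the effective degrees of freedom $m$ for the variance components exceed a constant that depends only on the level and the number of components. Then a Cox-type interval with an adjusted shrinkage factor has both properties, and its expected length exceeds the oracle length by $O(m^{-1/4})$ direct standard errors, uniformly in the design and the parameters. Where the oracle shrinkage factor is bounded away from one, the excess length is $O(m^{-1})$ and the overcoverage is $O(m^{-3/2})$. The constants are not evaluated numerically.

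## 1. Introduction

The area level model of Fay and Herriot (1979) and the unit level model of Battese, Harter and Fuller (1988) are special cases of the following two-level model.

*The normal variance components model:*

- Level 1 (sampling): $y\mid\theta\sim N(\theta,\sigma^2I_N)$;
- Level 2 (linking): $\theta\sim N\bigl(X\beta,\ \sum_{r=1}^RA_rZ_rZ_r'\bigr)$.

The matrices $X,Z_1,\dots,Z_R$ are known, and $\beta$ and $A_1,\dots,A_R\ge0$ are unknown. Errors whose covariance matrix is known up to a scalar are covered after a linear transformation. For example, dividing the $j$th observation of a Fay–Herriot model by its sampling standard deviation $D_j^{1/2}$ gives $\sigma=1$ and $Z_1=\operatorname{diag}(D_j^{-1/2})$.

The target is a mixed effect $\mu=l'\theta$. Since $\theta$ lies in the column space $\mathcal M$ of $[X,Z_1,\dots,Z_R]$, we may take $l\in\mathcal M$ and $|l|=1$. Level 1 alone gives the direct interval
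$$I^D:\quad l'y\pm qs .$$
Here $s^2$ is the residual mean square on $\nu=N-\dim\mathcal M\ge1$ degrees of freedom, and $q$ is the upper $\alpha/2$ point of $t_\nu$. If $\sigma$ is known, we put $s=\sigma$ and $\nu=\infty$.

As in Morris (1983), coverage refers to the joint distribution of $y$ and $\theta$. We call an interval *valid* if its coverage is at least $1-\alpha$ at every parameter value. We call it *always shorter* if its length is less than $2qs$ with probability one.

The plug-in interval of Cox (1975) is always shorter, but its coverage error is of the order of the reciprocal of the number of areas. Analytic corrections were given by Datta et al. (2002) and by Basu, Ghosh and Mukerjee (2003). Chatterjee, Lahiri and Li (2008) obtained second-order accuracy in general linear mixed models by the parametric bootstrap, assuming that the eigenvalues of the covariance matrices are bounded away from zero and infinity. These corrections carry no guarantee on length.

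Yoshimori and Lahiri (2014) showed that, in the Fay–Herriot model, second-order accuracy is compatible with being always shorter. They kept the form of the Cox interval and put the whole correction into the estimator of the model variance. Hirose (2017) and Sen, Hirose and Lahiri (2025) developed this idea further. The coverage statements in these papers are asymptotic, at a fixed positive model variance. Yoshimori and Lahiri closed by asking how their results extend to general small area models.

Finite-sample validity has been studied separately. Qiu, Zhang and Liu (2018), Syring, Miguez and Niemi (2022) and Nguyen and Gupta (2023) construct valid intervals in particular hierarchical models. The intervals of Burris and Hoff (2020) have exact area-specific coverage, but they can be longer than the direct interval. For balanced normal means, He (1992) gave a shortened James–Stein interval whose coverage was checked numerically; see Casella and Hwang (2012). Brown and Cohen (1974) improved on the Student interval for a common fixed mean. Armstrong, Kolesár and Plagborg-Møller (2022) note that finite-sample guarantees are difficult even for parametric empirical Bayes intervals.

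We know of no published answer to the following two questions.

1. In which mixed models, and for which targets, is there a valid interval that is always shorter?
2. Can such an interval also be second-order correct and nearly as short as the oracle interval?

Section 2 fixes notation. Section 3 answers the first question for equivariant intervals. The answer is a threshold at three, as in Stein (1956). The quantity that must reach three is the smallest rank, modulo the fixed effects, of a collection of random factors that carries the target. Section 4 answers the second question in the affirmative when the effective degrees of freedom are large, with no condition on leverages and no restriction on the values of the variance components. Proofs are in the appendices.

## 2. Notation and conditions

We use the following notation.

- $\phi$ and $\Phi$ are the standard normal density and distribution function, and $z=\Phi^{-1}(1-\alpha/2)$.
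- $p=\operatorname{rank}X$, and the columns of $\Gamma$ are an orthonormal basis of $\operatorname{col}(X)^\perp$.
- $Y=\Gamma'y$, $c=\Gamma'l$ and $e_0=l'y-\mu$.
- $G$ is the covariance matrix of $\Gamma'\theta$, and $\mathcal G$ is the set of its possible values. Thus $Y\sim N(0,V)$ with $V=\sigma^2I+G$, and $\operatorname{cov}(Y,e_0)=\sigma^2c$.
- $\mathcal R=\Gamma'\mathcal M$, and $Y_*$ is the projection of $Y$ on $\mathcal R$. We have $c\in\mathcal R$ and $|c|\le1$, and $s$ is a function of $Y-Y_*$.
- $\lambda_j(G)$ is the $j$th largest eigenvalue of $G$, taken as zero if $j>N-p$. The Loewner order is written $\preceq$.

A confidence set is *equivariant* if $I(y+X\beta)=I(y)+l'X\beta$ for all $\beta$. Equivalently, $I(y)=l'y-J(Y)$ for some set $J(Y)$, and then $I$ covers $\mu$ exactly when $e_0\in J(Y)$. All sets are assumed jointly measurable. Equivariance is no restriction when $p=0$.

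Some results allow other covariance families at Level 2. In that case $\mathcal M$ is spanned by the columns of $X$ and of all the Level 2 covariance matrices. We refer to two conditions.

- **R1:** $\mathcal G=\{\sum_rA_rG_r:A_r\ge0\}$, where $G_r=\Gamma'Z_rZ_r'\Gamma$.
- **R2:** $\mathcal G$ is a closed convex cone and $c\ne0$.

## 3. A rank criterion

For $S\subset\{1,\dots,R\}$, let $Z_S$ collect the columns of $Z_r$, $r\in S$. Define
$$\kappa=\min\bigl\{\operatorname{rank}[X,Z_S]-p:\ l\in\operatorname{col}[X,Z_S]\bigr\}.$$
For an arbitrary family $\mathcal G$, define
$$\gamma=\inf\bigl\{c'(I+G/\lambda)^{-1}c:\ G\in\mathcal G,\ \lambda>0,\ \lambda\ge\lambda_3(G)\bigr\}.$$
Finally, for $0<\epsilon<1$, consider the always shorter, equivariant interval
$$I^S_\epsilon:\quad l'y-\frac{\epsilon s^2c'Y}{Q}\ \pm\ qs\Bigl(1-\frac{\epsilon^2s^2}{Q}\Bigr),\qquad Q=\epsilon^{-2}s^2+|Y_*|^2 .$$
Shrinkage of this form goes back to Stein (1956). Brown (1966) and Joshi (1967) used it to recenter confidence spheres.

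**Theorem 1.** *There is $\epsilon_0\in(0,1)$, depending only on $\alpha$, with the following property. For any family $\mathcal G$ with $\gamma>0$ and any $0<\epsilon\le\epsilon_0\gamma$, the coverage of $I^S_\epsilon$ exceeds $1-\alpha$ at every parameter value.*

For variance components, this sufficient condition is also necessary.

**Theorem 2.** *Assume R1, with $\sigma$ known or unknown.*

(i) *If $\kappa\ge3$, then $\gamma>0$. Hence a valid, always shorter, equivariant interval exists.*

(ii) *If $\kappa\le2$, then every valid equivariant confidence set whose Lebesgue measure is almost surely at most $2qs$ coincides with $I^D$ up to null sets.*

The definition of validity allows coverage above $1-\alpha$. In general this cannot be avoided.

**Corollary to Theorem 2.** *Assume R1. Suppose that the linear span of $G_1,\dots,G_R$ contains a positive semidefinite matrix of rank at most two whose range contains $c$. Then $I^D$ is, up to null sets, the only equivariant set of measure at most $2qs$ whose coverage equals $1-\alpha$ at every parameter value.*

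**Remark 1.** In a Fay–Herriot model with $k$ areas, $\kappa=k-p$ for the mean of any area with leverage less than one. With several components, $\kappa$ depends on the target. Consider a complete additive layout with an intercept, $k_1\ge2$ random rows and $k_2\ge2$ random columns. A cell mean has $\kappa=k_1+k_2-2$, and a difference of two rows has $\kappa=k_1-1$. So a $3\times2$ table already permits an improvement for every cell. With three rows, no number of columns permits one for a row difference.

**Remark 2.** Replication is not needed. Let $\theta_1,\theta_2,\theta_3$ be independent centered normal means with three unrelated unknown variances, each observed once with known error variance. The direct intervals for $\theta_1$ and $\theta_1+\theta_2$ cannot be improved in our sense. The one for $\theta_1+\theta_2+\theta_3$ can.

**Remark 3.** Theorem 1 also covers nonlinear covariance models. If $\lambda_1(G)\le L\lambda_3(G)$ on $\mathcal G$, then $\gamma\ge|c|^2/(1+L)$. When $N-p\ge3$ and $c\neq0$, this applies to any spatial or temporal model $G=A\,\Omega(\rho)$ in which $\Omega$ is continuous and positive definite on a compact set of values of $\rho$.

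**Remark 4.** Take a Fay–Herriot model with $k\ge3$ areas and no covariates, and give all areas except the target a second variance component. Then $\kappa=k$, but $G_1-G_2$ is a positive multiple of $cc'$. In this model an always shorter interval can be valid, but it cannot have exact coverage.

## 4. A valid second-order efficient interval

The interval $I^S_\epsilon$ settles existence, but it saves very little length. We now construct one that recovers nearly all of the oracle's saving. Assume R2, and put
$$B=B(V)=\sigma^2c'V^{-1}c\in(0,1],\qquad \tau(V)=\frac{c'V^{-1}Y}{c'V^{-1}c}.$$
Given $Y$, the error $e_0$ is $N\bigl(B\tau(V),\sigma^2(1-B)\bigr)$. Thus $l'y-B\tau(V)$ is the best linear unbiased predictor of $\mu$. By Jensen's inequality, every equivariant set with coverage at least $1-\alpha$ at $V$ has expected measure at least
$$2z\sigma\sqrt{1-B}.$$
We call this the oracle length.

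Let $\mathcal V$ be the set of possible $V$. Let $\mathcal L$ be the linear span of their differences, and let $d=\dim\mathcal L$. Under R1, $d\le R+1$. Let $w$ be the projection of $Y$ on $c^\perp$, and put
$$\xi=\frac{V^{-1}c}{(c'V^{-1}c)^{1/2}},\qquad P_V=V^{-1}-\xi\xi',\qquad \langle H,\tilde H\rangle_V=\tfrac12\operatorname{tr}(P_VHP_V\tilde H).$$
This inner product is the Fisher information in $w$. Write $|H|_V$ for its norm and $\|H\|_V$ for the spectral norm of $V^{-1/2}HV^{-1/2}$. The *effective degrees of freedom* are
$$m=\min\Bigl\{\nu,\ \inf_{V\in\mathcal V,\ 0\ne H\in\mathcal L}\frac{\operatorname{tr}\{(P_VH)^2\}}{\|H\|_V^2}\Bigr\}. \tag{4.1}$$
Ekvall and Bottai (2025) use a ratio of this kind to obtain uniform normal approximations for score statistics.

We estimate $V$ from $w$. Let $V_0$ maximize the likelihood of $w$ over $\mathcal V$. This is the residual maximum likelihood estimator with $l$ added as a covariate. To remove its boundary bias, take two unconstrained scoring steps,
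$$V_{j+1}=V_j+\Pi_{V_j}(YY'-V_j),\qquad j=0,1,$$
where $\Pi_V$ is the $\langle\cdot,\cdot\rangle_V$-projection on $\mathcal L$. If a step has $\|\cdot\|_{V_j}$-norm above $1/2$, set $V_{j+1}=V_j$ instead. Put $\hat V=V_2$.

The matrix $\hat V$ is positive definite and lies in the affine hull of $\mathcal V$. The definitions above extend to such matrices. When $\sigma$ is unknown, $\sigma^2$ is read off as the eigenvalue on $\mathcal R^\perp$.

Let $H_1,\dots,H_d$ be a $\langle\cdot,\cdot\rangle_V$-orthonormal basis of $\mathcal L$. Let $S_j$ and $B_j=S_j-\xi'H_j\xi$ be the derivatives of $\log\sigma^2$ and $\log B$ in the direction $H_j$, and let $g_j=\xi'H_jP_VH_j\xi$. The sums
$$a_1(V)=\sum_j\Bigl(2g_j+2B_j^2-\frac{1+q^2}{2}B_jS_j\Bigr),\qquad a_2(V)=\frac{1+q^2}{4}\sum_jB_j^2$$
do not depend on the basis. For a constant $K$, put
$$\eta=Km^{-1/2},\qquad b_0=\min\{B(\hat V),1-\eta\},$$
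$$\hat a=a_1(\hat V)+a_2(\hat V)\frac{b_0}{1-b_0}+\frac{\eta}{m(1-b_0)^2},\qquad b=b_0(1-\hat a).$$
The proposed interval is
$$I^{EB}:\quad l'y-b\,\tau(\hat V)\ \pm\ qs\sqrt{1-b}.$$
As in Yoshimori and Lahiri (2014), the whole correction is carried by the shrinkage factor. The first two terms of $\hat a$ cancel the leading coverage error. The third makes the remaining error positive.

**Theorem 3.** *Assume R2. There are constants $K$, $m_0$ and $C$, depending only on $\alpha$ and $d$, such that the following hold at every parameter value whenever $m\ge m_0$.*

(i) *Almost surely $0<b<1$, so $I^{EB}$ is always shorter than $I^D$.*

(ii) *The interval is valid, and*
$$0\le P(\mu\in I^{EB})-(1-\alpha)\le\frac{CB}{m^{3/2}(1-B)^3}.$$

(iii) *Its expected length is at most*
$$2z\sigma\Bigl\{1-B+\frac{C}{\sqrt m+m(1-B)}\Bigr\}^{1/2}.$$

The next result relates $m$ to the design. Put $M_0=I_N$, and let $M_r$ be any positive multiple of $Z_rZ_r'$.

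**Theorem 4.** *Assume R1 and $c\ne0$. Let $\lhd$ be a strict partial order on $\{0,\dots,R\}$ with $0\lhd r$ for all $r\ge1$. Let $\delta\in(0,1]$, and let $k$ be an integer with $p+1<k\le\nu$. Suppose that:*

(a) *$\delta M_r\preceq M_j$ whenever $j\lhd r$;*

(b) *for each $r\ge1$ there is a subspace of dimension $k$ on which $x'M_rx\ge\delta|x|^2$, and on which $M_jx=0$ unless $j=r$ or $j\lhd r$.*

*Then $m\ge(k-p-1)/C$, where $C$ depends only on $\delta$ and $R$.*

**Remark 5.** Theorem 4 applies to the standard designs.

- In the Fay–Herriot model, take $\delta=\min D_j/\max D_j$ and let $k$ be the number of areas.
- In the nested error model with area sample sizes $n_j$, take $\delta=\min n_j/\max n_j$ and let $k$ be the smaller of $\nu$ and the number of areas.
- In a multi-fold nested design, let finer factors precede coarser ones, and use the contrasts of each factor within the next coarser one.
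- In an additive crossed design with cell counts $n_{ij}\ge1$, take $\delta=\min n_{ij}/\max n_{ij}$. For the rows, use the vectors equal to $f_i/n_{ij}$ on cell $(i,j)$, where $\sum f_i=0$. Treat the columns likewise.

The group sizes may be unbounded, and $p$ may be any fixed fraction of $k$ less than one.

**Remark 6.** At $B=1$, Theorem 3(iii) gives expected length $O(\sigma m^{-1/4})$. This order cannot be improved in general. Take $k\ge2$ areas with $D_j=1$ and no covariates, so that $m=k-1$. Validity at $A=k^{-1/2}$ forces the length to exceed a fixed multiple of $k^{-1/4}$ with probability bounded away from zero. The likelihood ratio of this $A$ to $A=0$ has second moment $(1-1/k)^{-k/2}\le2$. By the Cauchy–Schwarz inequality, the same event has probability bounded away from zero at $A=0$.

## 5. Concluding remarks

For normal variance components models, the integer $\kappa$ decides whether an equivariant interval can be both valid and always shorter. When $m$ is large, these two requirements are compatible with second-order accuracy and nearly oracle length.

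We have not evaluated $\epsilon_0$, $K$ or $m_0$, and we report no simulations. For use with a moderate number of areas, the constants would have to be calibrated to the design. We have not classified nonequivariant procedures. For covariance families outside R1, we give only sufficient conditions.

## Appendix A: Proofs of the theorems

**Proof of Theorem 1.** By scale equivariance, take $\sigma=1$. Constants in this proof depend only on $\alpha$; note that $q$ lies between $z$ and the upper $\alpha/2$ point of $t_1$.

Put $W=Y_*-ce_0$. Then $W$, $e_0$ and $s$ are independent, and $W\sim N(0,\Sigma)$ with $G\preceq\Sigma\preceq G+I$. Condition on $(W,s)$, and write
$$x=qs,\qquad Q(t)=\epsilon^{-2}s^2+|W+ct|^2,\qquad g(t)=\frac{\epsilon s^2c'(W+ct)}{Q(t)},\qquad \rho=\frac{s}{\sqrt{Q(0)}}\le\epsilon .$$
The interval covers $\mu$ exactly when $t=e_0$ satisfies
$$|t-g(t)|\le x\{1-\epsilon^2s^2/Q(t)\}. \tag{A.1}$$

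The function $\sqrt Q$ is 1-Lipschitz, so $Q(t)\ge Q(0)/4$ on $|t|\le2x$ when $\epsilon\le1/(4q)$. We have $|g(0)|\le\epsilon s\rho$, $|g'(0)|\le\epsilon\rho^2$ and $|g''|\le C\epsilon s^2Q^{-3/2}$. Hence, on $|t|\le2x$,
$$|g(t)-g(0)-tg'(0)|+x\epsilon^2s^2/Q(t)\le Cx\epsilon^2\rho^2 .$$
For small $\epsilon$, (A.1) therefore holds throughout an interval with center $O(\epsilon s\rho)$ and half-length $x\{1+g'(0)+O(\epsilon^2\rho^2)\}$. By Taylor's theorem, the conditional coverage is at least
$$2\Phi(x)-1+2x\phi(x)g'(0)-C\epsilon^2\rho^2(1+s^2).$$

Let $\Lambda=E(\epsilon^{-2}+|W|^2)^{-1}$. Then $E(\rho^2\mid s)$ lies between $\min(1,s^2)\Lambda$ and $\max(1,s^2)\Lambda$. Lemma 1 below, with $\beta_0=s^2/\epsilon^2\ge s^2$, shows that the coverage minus $1-\alpha$ is at least
$$\epsilon\Lambda\Bigl[\frac{2\gamma}{5}E\Bigl\{qs\,\phi(qs)\frac{s^2\min(1,s^2)}{1+s^2}\Bigr\}-C\epsilon E(1+s^2)^2\Bigr].$$
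Since $Es^2=1$ and $Es^4\le3$, the Paley–Zygmund and Markov inequalities give $P(1/2\le s^2\le24)\ge1/24$ for every $\nu$. So the first expectation is bounded below and the second is bounded above. The bracket is positive for $\epsilon\le\epsilon_0\gamma$. ∎

**Lemma 1.** *Let $W\sim N(0,\Sigma)$ with $G\preceq\Sigma\preceq G+I$ and $G\in\mathcal G$. Let $\beta_0>0$ and $Q_0=\beta_0+|W|^2$. Then*
$$E\Bigl\{\frac{|c|^2}{Q_0}-\frac{2(c'W)^2}{Q_0^2}\Bigr\}\ge\frac{\gamma}{5}\,\frac{\beta_0}{1+\beta_0}\,E\frac1{Q_0}.$$

*Proof.* Put $\omega(u)=Ee^{-uQ_0/2}=e^{-u\beta_0/2}\det(I+u\Sigma)^{-1/2}$. Write $1/Q_0=\frac12\int_0^\infty e^{-uQ_0/2}du$ and $2/Q_0^2=\frac12\int_0^\infty ue^{-uQ_0/2}du$. Gaussian integration shows that the two expectations in the lemma equal
$$\frac12\int_0^\infty c'(I+u\Sigma)^{-1}c\ \omega(u)\,du\qquad\text{and}\qquad\frac12\int_0^\infty\omega(u)\,du .$$

Let $\lambda=\max\{\lambda_3(G),\beta_0\}$ and $t\ge1$. If $\lambda=\beta_0$, then $\omega(t/\lambda)/\omega(1/\lambda)\le e^{-(t-1)/2}$. Otherwise $\Sigma$ has three eigenvalues at least $\lambda$, and the ratio is at most $\{2/(1+t)\}^{3/2}$. In both cases, since $\omega$ is decreasing,
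$$\int_{1/\lambda}^\infty\omega\le\frac{4\omega(1/\lambda)}{\lambda}\le4\int_0^{1/\lambda}\omega .$$
For $u\le1/\lambda$ we have $I+u\Sigma\preceq(1+1/\beta_0)(I+G/\lambda)$. Thus $c'(I+u\Sigma)^{-1}c\ge\gamma\beta_0/(1+\beta_0)$ on a set that carries at least one fifth of $\int\omega$, and it is nonnegative elsewhere. ∎

**Proof of Theorem 2.** With $G_S=\sum_{r\in S}G_r$, we have
$$\kappa=\min\{\operatorname{rank}G_S:\ c\in\operatorname{range}G_S\}.$$

(i) Suppose that $\gamma=0$. Since $\mathcal G$ is a cone, there are $G^{(n)}=\sum_rA_r^{(n)}G_r$ with $\lambda_3(G^{(n)})\le1$ and $c'(I+G^{(n)})^{-1}c\to0$. Along a subsequence, $A_r^{(n)}\to\infty$ for $r$ in some set $S$, and the other coefficients stay bounded.

The bound on $\lambda_3$ forces $\operatorname{rank}G_S\le2$, so $c\notin\operatorname{range}G_S$. Choose $x\in\ker G_S$ with $x'c\ne0$. Then $x'G^{(n)}x$ is bounded, and
$$c'(I+G^{(n)})^{-1}c\ge\frac{(x'c)^2}{x'(I+G^{(n)})x}$$
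stays away from zero. This is a contradiction.

(ii) Apply Lemma 2 below with $G_\circ=G_S$, where $S$ attains $\kappa$. If $\sigma$ is known, first rescale so that $\sigma=1$. ∎

**Lemma 2.** *Let $G_\circ\succeq0$ have rank $n_0\le2$, with $c\in\operatorname{range}G_\circ\subset\mathcal R$. Suppose that $J(Y)$ has measure at most $2qs$, and that $P\{e_0\in J(Y)\}\ge1-\alpha$ when $\sigma=1$ and $G=AG_\circ$, for every $A>0$. Then $J(Y)=[-qs,qs]$ up to null sets.*

*Proof.* We use the method of Blyth (1951). The role of dimension two is familiar from Joshi (1969) and Brown (1971). Here the approximating priors must be scale mixtures of centered normals.

Write $G_\circ=FF'$, where $F$ has $n_0$ columns, and write $c=Fc_0$. Then $Y=F(u+c_0e_0)+W$, where $u\sim N(0,AI_{n_0})$, $e_0\sim N(0,1)$ and $W\sim N(0,I-cc')$ are independent. The quantity $x=qs$ is a function of $W$. Put
$$\chi(Y,t)=1\{t\in J(Y)\}-1\{|t|\le x\}.$$
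For $T>e$, define
$$f(u)=\frac1{\log T}\int_{T^{-2}}^{T^{-1}}\frac{1}{1+\lambda|u|^2}\frac{d\lambda}{\lambda},\qquad M(u)=\frac1{\log T}\int_{T^{-2}}^{T^{-1}}\frac{\lambda^{1/2}}{(1+\lambda|u|^2)^{3/2}}\frac{d\lambda}{\lambda}.$$
The function $f^2$ is integrable on $\mathbb R^{n_0}$ and is a positive mixture of the $N(0,AI)$ densities. Mixing the coverage inequalities and shifting $u$ gives
$$0\le E_W\iint\chi(Fu+W,t)\,\phi(t)f^2(u-c_0t)\,dt\,du. \tag{A.2}$$

We have $|\nabla f|\le2M\le2f$, and $\log f$ and $\log M$ are 3-Lipschitz. Hence, with $h=M(u)/f(u)\le1$ and constants free of $T$, $u$ and $x$,
$$|f^2(u-c_0t)-f^2(u)|\le f^2(u)\,|t|\,\omega(t),\qquad \omega(t)=Che^{C|t|}.$$
Let $D(t)=|\phi(t)-\phi(x)|$. Since $\int\chi\,dt\le0$, we have $\int\chi\phi\,dt\le-\int|\chi|D\,dt$. So the $t$-integral in (A.2) is at most
$$f^2(u)\Bigl\{-\frac12\int|\chi|D\,dt+\int\bigl(|t|\omega\phi-D/2\bigr)_+dt\Bigr\}. \tag{A.3}$$

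We claim that the last integral is at most $Ch^2$, uniformly in $x$. Since
$$D(t)\ge\tfrac14\phi(t)\min\bigl\{1,\ |t|\cdot\bigl||t|-x\bigr|\bigr\},$$
the integrand vanishes unless $8|t|\omega>1$ or $\bigl||t|-x\bigr|<8\omega$. The first set contributes at most $8\int t^2\omega^2\phi\le Ch^2$. The second meets $\{j\le|t|<j+1\}$ in measure at most $Che^{Cj}$, so it contributes at most $Ch^2\sum_j(j+1)e^{Cj}\phi(j)$. This proves the claim.

Combining (A.2) and (A.3),
$$E_W\iint f^2(u)\,|\chi(Fu+W,t)|\,D(t)\,dt\,du\le C\int M^2(u)\,du .$$
Now $M(u)\le C(\log T)^{-1}\min(T^{-1/2},|u|^{-1},T^2|u|^{-3})$. As $n_0\le2$, the right side is $O(1/\log T)$. Also $f\to1$ pointwise as $T\to\infty$. By Fatou's lemma, $\chi(Fu+W,t)=0$ for almost all $(u,W,t)$. Since $Y=F(u+c_0e_0)+W$ has a positive density, $\chi=0$ almost everywhere. ∎

**Proof of the Corollary.** Take $\sigma=1$. The coverage is the expectation of a bounded function of $Y-ce_0\sim N(0,G+I-cc')$. It is therefore real analytic in $G$ on the convex, relatively open subset of $\operatorname{span}(G_1,\dots,G_R)$ where $G+I-cc'$ is positive definite.

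This subset contains every positive semidefinite member of the span whose range contains $c$. In particular it contains the relatively open set $\{\sum A_rG_r:A_r>0\}$, on which the coverage is $1-\alpha$. So the coverage is $1-\alpha$ throughout the subset, including all positive multiples of the matrix in the hypothesis. Lemma 2 applies. ∎

For the next proof, write $Z=O_*(x)$ if, for each fixed $n$, the $L^n$ norm of $Z$ is at most $C_nx$ once $m$ is large enough. Here $C_n$ depends only on $n$, $\alpha$ and $d$, and in particular not on $K\ge1$. The threshold for $m$ may also depend on $K$. Only finitely many moments are used. The constants $C$ and the symbol $O(\cdot)$ follow the same convention until $K$ is fixed. Put
$$\psi=\frac{B(\hat V)}{B}-1,\qquad \zeta=\frac{s^2}{\sigma^2}-1,\qquad \Xi=(c'V^{-1}c)^{1/2}\{\tau(V)-\tau(\hat V)\},$$
and write $a_i=a_i(V)$. The following lemma is proved in Appendix B.

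**Lemma 3.** *Under R2 and for large $m$, the estimator $\hat V$ exists almost surely. We have $|a_i|+|a_i(\hat V)|\le C/m$ and $a_i(\hat V)=a_i+O_*(m^{-3/2})$. The variables $\psi,\zeta,\Xi$ are functions of $w$ and are $O_*(m^{-1/2})$. Up to errors $O(m^{-3/2})$,*
$$E\psi=\sum_j(B_j^2-B_jS_j+g_j),\quad E\psi^2=\sum_jB_j^2,\quad E\psi\zeta=\sum_jB_jS_j,\quad E\Xi^2=\sum_jg_j .$$

**Proof of Theorem 3.** Take $m$ so large that $\eta\le1/4$. Since $1-b_0\ge\eta$,
$$|\hat a|\le\frac{C}{m(1-b_0)}\le\frac{C(1-b_0)}{K^2}.$$
For large $K$, this gives $b>0$ and $\frac12\le(1-b)/(1-b_0)\le\frac32$. This proves (i).

The pair $(e_0,\tau(V))$ is independent of $w$. It is centered normal, with variances $\sigma^2$ and $\sigma^2/B$ and covariance $\sigma^2$. Given $w$, the ratio $\{e_0-b\tau(\hat V)\}/(\sigma\sqrt{1-b})$ is therefore $N(\delta,1+u)$, where
$$u=\frac{b(b-B)}{B(1-b)},\qquad \delta^2=\frac{b^2\Xi^2}{B(1-b)}.$$
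The conditional coverage is
$$\Psi(\zeta,u,\delta)=P\{|N(\delta,1+u)|\le q\sqrt{1+\zeta}\},$$
and $E\Psi(\zeta,0,0)=1-\alpha$ exactly. For all $\zeta,u\ge-1$ and all $\delta$,
$$\Psi(\zeta,u,\delta)-\Psi(\zeta,0,0)=-q\phi(q)\Bigl\{u+\delta^2+\frac{1-q^2}{2}u\zeta+\frac{q^2-3}{4}u^2\Bigr\}+\mathrm{Rem}, \tag{A.4}$$
$$|\mathrm{Rem}|\le C\{|u|^3+|u|\zeta^2+\delta^2(\delta^2+|u|+|\zeta|)\}.$$
For $|u|\le1/2$ and $|\delta|\le1$, this follows by expanding first in $(u,\delta^2)$ and then expanding the bounded coefficients in $\zeta$. Elsewhere the bound on the remainder dominates every other term.

Put
$$t=\max(1-B,\eta),\qquad h=m^{-1/2}/t\le1/K .$$
We have $|1-b_0-t|\le|\psi|$. Hence $t/(1-b_0)\le1+|\psi|/\eta=O_*(1)$, and then
$$t/(1-b_0)=1+O_*(h). \tag{A.5}$$

*Case 1: $1-B\ge2\eta$.* Here $t=1-B$. The truncation in $b_0$ acts only if $\psi\ge t/2$, so it changes $B(\hat V)/B$ by at most $4|\psi|^3/t^2=O_*(th^3)$. By (A.5), Lemma 3 and $Kh\le1$,
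$$\tilde\psi:=b/B-1=\psi-a_1-a_2B/t-Kth^3+O_*(th^3). \tag{A.6}$$
In particular $\tilde\psi=\psi+O_*(th^2)$. Since $1-b=t-B\tilde\psi$ and $t/(1-b)=O_*(1)$, the following hold with errors $O_*(Bh^3)$:
$$u=\frac Bt\Bigl(\tilde\psi+\frac{\psi^2}{t}\Bigr),\qquad u^2=\frac{B^2\psi^2}{t^2},\qquad u\zeta=\frac{B\psi\zeta}{t},\qquad \delta^2=\frac{B\Xi^2}{t}.$$
Also $u=O_*(Bh)$, $\delta^2=O_*(Bh^2)$ and $\zeta=O_*(h)$, so $\mathrm{Rem}=O_*(Bh^3)$.

Using $1/t=1+B/t$, the expectation of the braces in (A.4) is
$$\frac Bt\Bigl[E\tilde\psi+\Bigl\{1+\frac{(1+q^2)B}{4t}\Bigr\}E\psi^2+\frac{1-q^2}{2}E\psi\zeta+E\Xi^2\Bigr]+O(Bh^3).$$
By (A.6), Lemma 3 and the definitions of $a_1$ and $a_2$, the square bracket equals $-Kth^3+O(th^3)$. Therefore
$$P(\mu\in I^{EB})=1-\alpha+Bh^3\{Kq\phi(q)+O(1)\}. \tag{A.7}$$
The error carries the same factor $B$ as the margin. This is why the argument remains valid for arbitrarily large variance components.

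*Case 2: $1-B<2\eta$.* Now $1/(2K)\le h\le1/K$. Write $o_*(1)$ for terms whose moments tend to zero uniformly as $m\to\infty$ with $K$ fixed. Such terms are $O_*(h^3)$ for large $m$.

We have $1-b=O_*(\eta)$ and $1-b\ge\eta/2$. Hence $\zeta$ and $\delta$ are $o_*(1)$, and
$$1+u=\frac{1-B}{1-b}+\frac{(b-B)^2}{B(1-b)}=\frac{1-B}{1-b}+o_*(1).$$
Next,
$$1-b_0=\max(1-B-B\psi,\eta)\ge(1-B)(1-B\psi/t).$$
This is immediate if $t=1-B$. If $t=\eta$, use the second entry of the maximum for $\psi\ge0$ and the first for $\psi<0$. By (A.5),
$$\frac{1-b}{1-b_0}=1+\frac{a_2}{t^2}+Kh^3+O_*(h^3).$$
Multiplying, we get $1-b\ge(1-B)(1+v)$, where
$$v=-\psi/t+a_2/t^2+Kh^3+O_*(h^3).$$

The function $\Psi$ is Lipschitz on $\{|\zeta|\le1/2,\ u\ge-1,\ |\delta|\le q/2\}$. So the coverage is at least
$$E\{2\Phi(q\sqrt{(1+v)_+})-1\}-o(1)=1-\alpha+q\phi(q)\,E\Bigl(v-\frac{1+q^2}{4}v^2\Bigr)+O(h^3).$$
Lemma 3 gives $E\psi/t=o(1)$ and $\frac14(1+q^2)Ev^2=a_2/t^2+O(h^3)$. Thus
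$$P(\mu\in I^{EB})\ge1-\alpha+h^3\{Kq\phi(q)-C\}. \tag{A.8}$$

Now fix $K$ so large that the braces in (A.7) and (A.8) are positive, and then fix $m_0$. This proves validity. The upper bound in (ii) follows from (A.7) in Case 1. In Case 2 it is trivial once $C\ge2(2K)^3$.

Finally, the Cauchy–Schwarz inequality bounds the expected length by $2q\sigma\{E(1-b)\}^{1/2}$. In Case 1, (A.6) gives $E(1-b)=1-B+O\{1/(mt)\}$. In Case 2, $E(1-b)=O(m^{-1/2})$. Since $\nu\ge m$, we also have $q=z+O(1/m)$. This proves (iii). ∎

**Proof of Theorem 4.** Represent $V$ and $H$ by $\sum_{r\ge0}A_rM_r$ and $\sum_{r\ge0}h_rM_r$. Here $A_0=\sigma^2$, and $h_0=0$ if $\sigma$ is known. Put $k'=k-p-1$ and $\vartheta^2=\operatorname{tr}\{(P_VH)^2\}/k'$.

Each subspace in (b) contains $k'$ vectors that are $V$-orthonormal and orthogonal to $X$ and $l$. So does $\mathcal M^\perp$ when $\sigma$ is unknown. For such a system, $\sum_i(x_i'Hx_i)^2\le\operatorname{tr}\{(P_VH)^2\}$. Each of these subspaces therefore contains a unit vector $x$ with $|x'Hx|\le\vartheta\,x'Vx$.

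Let $\Lambda_r=A_r+\sum_{j\lhd r}A_j$. Since $M_j\preceq I/\delta$, we obtain
$$|h_0|\le\vartheta A_0,\qquad \delta^2|h_r|\le\vartheta\Lambda_r+\sum_{j\lhd r}|h_j| .$$
Induction along $\lhd$ gives $|h_r|\le C\vartheta\Lambda_r$. By (a), $\Lambda_rM_r\preceq V/\delta$. Hence $\|H\|_V\le C\vartheta$, which is the claim. ∎

## Appendix B: Proof of Lemma 3

The expansions are of the kind given by Kackar and Harville (1984) and Das, Jiang and Rao (2004). What must be shown is that their remainders depend on the design and the parameters only through $m$ and $d$.

Fix the true $V$. For positive definite $\tilde V$, let $\rho(\tilde V)$ be the least $\rho$ with $e^{-\rho}V\preceq\tilde V\preceq e^\rho V$. Each of the two norms at $\tilde V$ is within a factor $e^{\rho}$ of the corresponding norm at $V$.

*Step 1: The initial estimator.* We use a local covering argument in the manner of Le Cam (1973). For $\tilde V=V+H\in\mathcal V$, let $e^{-D(\tilde V)}$ be the Hellinger affinity between the two laws of $w$. Differentiating the log determinant twice gives
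$$D(\tilde V)=\frac14\int_0^1\min(t,1-t)\operatorname{tr}\{(P_{V+tH}H)^2\}\,dt .$$
The segment from $V$ to $\tilde V$ lies in $\mathcal V$. By (4.1), the trace is at least $m\lambda^2/(1+t\lambda)^2$ for every eigenvalue $\lambda$ of $V^{-1}H$. It is also at least $2e^{-2\rho}|H|_V^2$. Hence
$$D\ge\frac m2\log\cosh(\rho/2),\qquad D\ge\frac18e^{-2\rho}|H|_V^2 . \tag{B.1}$$

On the shell $\{j\le D<j+1\}$ we therefore have $e^\rho\le L:=4e^{4(j+1)/m}$ and $|H|_V\le L\sqrt{8(j+1)}$. So the shell is covered by at most $C(L^2\sqrt{j+1})^d$ cells of the form $\{|\tilde V-V^\circ|_{V^\circ}\le1\}$, with centers $V^\circ$ in the shell.

Write $\mathrm{Lik}$ for the likelihood of $w$, and $U^\circ$ for the standardized score vector at $V^\circ$. On a cell, $\|\tilde V-V^\circ\|_{V^\circ}\le\sqrt{2/m}\le1/2$. The inequalities $(1+x)^{-1}\ge1-x$ and $\log(1+x)\ge x-x^2$ then give
$$\mathrm{Lik}(\tilde V)\le\Lambda\,\mathrm{Lik}(V^\circ),\qquad \Lambda=e^{|U^\circ|+1}.$$
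Under $V^\circ$, each coordinate of $U^\circ$ has the form $\frac12\sum_i\lambda_i(\chi^2_{1,i}-1)$, with $\sum\lambda_i^2=2$ and $|\lambda_i|\le\sqrt{2/m}$. So $E_{V^\circ}\Lambda^2\le C$ for large $m$.

Split according to whether $\mathrm{Lik}(V^\circ)\ge x\,\mathrm{Lik}(V)$. Markov's inequality and a change of measure give
$$P_V\{\Lambda\,\mathrm{Lik}(V^\circ)\ge\mathrm{Lik}(V)\}\le x^{-1/2}e^{-j}+E_{V^\circ}[\Lambda1\{\Lambda>1/x\}]\le x^{-1/2}e^{-j}+Cx .$$
Take $x=e^{-2j/3}$ and sum over the cells. For large $m$, the likelihood reaches $\mathrm{Lik}(V)$ on the $j$th shell with probability at most $Ce^{-j/2}$.

The sets $\{D\le j\}$ are compact, so $V_0$ exists almost surely by the Borel–Cantelli lemma. Any measurable choice satisfies $Ee^{D(V_0)/4}\le C$. By (B.1),
$$E\bigl[\cosh\{\rho(V_0)/2\}^{m/8}\bigr]\le C. \tag{B.2}$$
In particular $\|V_0-V\|_V=O_*(m^{-1/2})$.

*Step 2: An envelope.* Let $\Omega_j=\{\tilde V\in V+\mathcal L:\rho(\tilde V)\le j\}$, a convex set. Each accepted scoring step changes $\rho$ by at most $\log2$. Hence $V_0,V_1,V_2\in\Omega_J$ with $J=\lceil\rho(V_0)\rceil+2$. By (B.2), $e^{CJ}=O_*(1)$ for each fixed $C$.

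Consider the random fields
$$F(\tilde V)=\Pi_{\tilde V}(YY'-V),\qquad \ell(\tilde V):H\mapsto\xi'HP_{\tilde V}Y ,$$
with $\xi$ evaluated at $V$. Measure $F$ by $|\cdot|_V$. Measure $H$, and all directions of differentiation, by $\|\cdot\|_V$.

In the basis $H_1,\dots,H_d$ at $V$, the coordinates of $F(\tilde V)$ are obtained by applying the inverse Gram matrix at $\tilde V$ to the centered quadratic forms $\langle YY'-V,H_i\rangle_{\tilde V}$. On $\Omega_j$ that Gram matrix has eigenvalues in $[e^{-2j},e^{2j}]$. The derivative of $P_{\tilde V}$ in the direction $H$ is $-P_{\tilde V}HP_{\tilde V}$. After whitening by $V$, differentiation thus only inserts factors of spectral norm at most $e^j$.

The variance of a Gaussian quadratic form is twice the squared Frobenius norm of its whitened matrix. It follows that each derivative of $F$ or $\ell$ of fixed order is a centered Gaussian polynomial of degree at most two, with standard deviation at most $Ce^{Cj}$. Its higher moments obey bounds of the same form.

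By John's theorem, $\|\cdot\|_V$ is within a factor $\sqrt d$ of a Euclidean norm on $\mathcal L$. Cover $\Omega_j$ by $Ce^{Cj}$ Euclidean balls of radius $e^{-j}/C$ that lie in $\Omega_{j+1}$, and apply Sobolev's inequality on each. The supremum $T_j$ over $\Omega_j$ of $F$, $\ell$ and their first two derivatives then has $L^n$ norm at most $C_ne^{Cj}$. Summing over the values of $J$, with the Cauchy–Schwarz inequality and (B.2), gives $T_J=O_*(1)$.

*Step 3: The scoring steps.* An accepted step from $V_j$ lands at $V+F(V_j)$. Since $\|\cdot\|_V\le\sqrt{2/m}\,|\cdot|_V$ on $\mathcal L$, both proposed steps have size $O_*(m^{-1/2})$. The indicator that either is rejected is then $O_*(m^{-2})$. Put
$$\Delta=F(V)=\sum_jU_jH_j,\qquad U_j=\langle YY'-V,H_j\rangle_V .$$
The $U_j$ are the scores of $w$, and they are centered and orthonormal. Let $\dot F$ be the derivative of $F$ at $V$. By Taylor's theorem and Step 2, in the norm $\|\cdot\|_V$,
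$$V_1-V=\Delta+O_*(m^{-1}),\qquad \hat V-V=\Delta+\dot F[\Delta]+O_*(m^{-3/2}),\qquad \dot F[\Delta]=O_*(m^{-1}).$$

The score identity gives $E\{F(\tilde V)U_j\}=\Pi_{\tilde V}H_j=H_j$ for every $\tilde V$. Differentiating in $\tilde V$ shows that $E\{\dot F[H]U_j\}=0$ for all $H$, so $E\dot F[\Delta]=0$. Therefore
$$\hat V-V=\Delta+O_*(m^{-1}),\qquad \|E\hat V-V\|_V=O(m^{-3/2}). \tag{B.3}$$

*Step 4: The moments.* We have $|S_j|,|B_j|\le Cm^{-1/2}$ and $g_j\le2/m$, so $|a_i|\le C/m$. The same bounds hold at $\hat V$ with other constants, because $V_0/4\preceq\hat V\preceq4V_0$ and $V_0\in\mathcal V$. On $\Omega_j$, the functions $ma_i(\tilde V)$ and $B(\tilde V)/B$ have derivatives of each fixed order bounded by $Ce^{Cj}$, by the reasoning of Step 2. This gives $a_i(\hat V)=a_i+O_*(m^{-3/2})$.

Since $V^{-1}=P_V+\xi\xi'$,
$$B(V+tH_j)/B=1+tB_j+t^2(B_j^2-B_jS_j+g_j)+O(t^3).$$
A second-order Taylor expansion and (B.3) now give $\psi=\sum_jU_jB_j+O_*(m^{-1})$ and the formulas for $E\psi$ and $E\psi^2$.

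The variable $\zeta$ is a function of $w$, and $\zeta=O_*(m^{-1/2})$ because $\nu\ge m$. The score identity gives $E\zeta U_j=S_j$. This yields the formula for $E\psi\zeta$.

Finally, $Y-c\,\tau(\hat V)=\hat VP_{\hat V}Y$ and $\xi'VP_{\hat V}=0$. Hence
$$\Xi=\xi'(\hat V-V)P_{\hat V}Y=\sum_jU_jL_j+O_*(m^{-1}),\qquad L_j=\xi'H_jP_VY\sim N(0,g_j).$$
The first expression shows that $\Xi$ is a function of $w$. In terms of a standard normal vector $x$, write $U_j=x'N_jx-\operatorname{tr}N_j$ and $L_j=f_j'x$. The spectral norm of $N_j$ and the length of $f_j$ are $O(m^{-1/2})$. Wick's formula gives
$$E(U_iU_jL_iL_j)=1\{i=j\}g_j+4f_i'(N_iN_j+N_jN_i)f_j=1\{i=j\}g_j+O(m^{-2}).$$
This proves the formula for $E\Xi^2$. ∎
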